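# The margin of a random class in a normed space

Claude

*Autonomous unpublished manuscript*

**Abstract**

We estimate the margin with which $N$ random points of $\{-1,1\}^n$ embed in a fixed normed space $X$ of dimension between $n$ and $Kn$. Let $\rho_X(k)$ be the least Banach–Mazur distance from a subspace of $X$ to $\ell_1^k$. For $Cn\le N\le 2^n$, the margin lies with high probability between $c/\rho_X((a+\varepsilon)n)$ and $C/\rho_X((a-\varepsilon)n)$. Here $a\in[1/2,1]$ has binary entropy $1-(\log_2N)/n$, and $c,C$ depend only on $K$ and $\varepsilon$. For $N$ proportional to $n$ we prove an upper bound involving both $X$ and $X^*$, and construct spaces showing that its range of validity cannot be enlarged beyond its boundary. In particular, $(2+\varepsilon)n$ functions suffice, up to constants, in Mendelson's margin bound for $n$-dimensional spaces, while $(2-\varepsilon)n$ do not.

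**Keywords:** margin, random sign matrices, Banach–Mazur distance, capacity of linear classifiers.

## 1 Introduction

This article concerns the separation that linear functionals on a prescribed normed space can achieve on a typical class of binary valued functions. A class $F=\{f_1,\dots,f_N\}\subset\{-1,1\}^n$ is called *random* if the $f_i(j)$ are independent uniform signs. The space is always chosen before the class is drawn.

**Definition 1.1** *Let $\gamma>0$ and $1/2<\delta\le1$. The class $F$ $(\gamma,\delta)$-softly embeds with margin in $X$ if there are $x_1,\dots,x_n\in B_X$ and $y_1,\dots,y_N\in B_{X^*}$ such that, for each $i$,*
$$f_i(j)\,y_i(x_j)>\gamma$$
*for at least $\delta n$ indices $j$. The supremum of these $\gamma$ is denoted by $m(F,X,\delta)$, and $m(F,X)=m(F,X,1)$.*

**Definition 1.2** *Let $\rho_X(k)$ be the infimum of $d(E,\ell_1^k)$ over the $k$-dimensional subspaces $E\subset X$, with $\rho_X(k)=\infty$ if $k>\dim X$. For real $t>0$, put $\rho_X(t)=\rho_X(\lceil t\rceil)$.*

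The margin of the entire cube is $1/\rho_X(n)$. Ben-David, Eiron and Simon [1] showed that in Hilbert space most classes do little better. Linial, Mendelson, Schechtman and Shraibman [8] then proved that $m(F,\ell_2)\le C/\sqrt n$ for a random class with $N\ge cn$.

General spaces were treated by Mendelson [10, Theorem 4.4]. If $\dim X=n$ and $N\ge C(\delta)n\log n$, a random class satisfies $m(F,X,\delta)\le1/\rho_X(c(\delta)n)$ with high probability. He conjectured, for the more general embeddings with a Lipschitz function, that a linear number of functions is enough and that the correct parameter is $\rho_X(n)$ [10, Conjecture 5.1]. For the margin, this raises the following question.

**Question 1** *Which value of $\rho_X$ gives the margin of a random class, and how many functions are needed before it does?*

We answer it for spaces with $n\le\dim X\le Kn$, with no assumption on their geometry. Let $h$ be the binary entropy, and define $a_N\in[1/2,1]$ by
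$$h(a_N)=1-\frac{\log_2N}{n}.$$
Our first result is that for $C(K,\varepsilon)n\le N\le2^n$, with high probability,
$$\frac{c(\varepsilon)}{\rho_X((a_N+\varepsilon)n)}\le m(F,X)\le\frac{C(K,\varepsilon)}{\rho_X((a_N-\varepsilon)n)}.$$
Thus the logarithm in the cardinality can be removed. The relevant dimension, however, is $n/2$ throughout the subexponential part of this range, and it approaches $n$ only when $N=2^{n-o(n)}$.

When $N$ is comparable to $n$, the dual space matters as well. We show that for fixed $0<a,b<1$, with high probability,
$$m(F,X)\le\frac{C}{\min\{\rho_X(an),\rho_{X^*}(bN)\}}\qquad\text{if}\quad(1-a)(1-b)>\frac12 .$$
If $(1-a)(1-b)<1/2$, we construct a space in which the margin is bounded below while the right-hand side is $O(\sqrt{\log n/n})$. At one end of this curve lies a sharp threshold for $n$-dimensional spaces: a bound $C/\rho_X(cn)$ holds in all of them when $N\ge(2+\varepsilon)n$, and fails in $\ell_\infty^n$ when $N\le(2-\varepsilon)n$. A linear number of functions also suffices for soft embeddings, and for Lipschitz functions that alternate between $1$ and $-1$ a bounded number of times.

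The constant $1/2$ comes from Cover's theorem [4], according to which a generic subspace meets most orthants once its dimension exceeds half the ambient one. That theorem involves neither a norm nor a margin. To use it here, we approximate all the matrices $(y_i(x_j))$ by elements of a small family of subspaces. In the other direction, we attain Cover's count, on the exponential scale, with a margin independent of the dimension.

Section 2 collects the results we quote. Section 3 constructs large classes with constant margin in $\ell_1^d$. The main results are stated and proved in Section 4.

## 2 Preliminaries

All spaces are real. The letters $c,C$ denote positive constants that may change between occurrences. When a statement involves constants depending on parameters, $n$ is assumed to be sufficiently large in terms of those parameters. We write $|\cdot|$ for cardinality, volume or a Euclidean norm, according to context. The least number of translates of $B$ that cover $A$ is $\mathcal N(A,B)$.

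Call $x_1,\dots,x_k\in B_X$ *$\beta$-independent* if $\|\sum\alpha_jx_j\|\ge\beta\|\alpha\|_1$ for all $\alpha\in\mathbb R^k$. By duality, this is equivalent to
$$\{(y(x_j))_{j\le k}:y\in B_{X^*}\}\supset\beta B_\infty^k .$$
The supremum of the possible $\beta$ is $1/\rho_X(k)$. In particular, $\rho_X$ is nondecreasing. By the Hahn–Banach theorem,
$$m(F,X)\ge m(F,\ell_1^k)/\rho_X(k).\tag{2.1}$$

Put $\bar h(t)=h(\min\{t,1/2\})$, and recall that $\sum_{i\le tn}\binom ni\le2^{\bar h(t)n}$. By concavity,
$$h(s)-h(t)\ge1-h(1/2+t-s)>0\qquad(1/2\le s<t\le1).\tag{2.2}$$

A set $Q\subset\{-1,1\}^n$ *shatters* $\sigma$ if its coordinate projection $P_\sigma Q$ is $\{-1,1\}^\sigma$. We use Pajor's form of the Sauer–Shelah Lemma.

**Lemma 2.1** [11] *Every $Q\subset\{-1,1\}^n$ shatters at least $|Q|$ sets. In particular, if it shatters no set of size $k$, then $|Q|\le\sum_{i<k}\binom ni$.*

Set $\operatorname{sign}0=-1$. The sign vectors of a linear subspace $V\subset\mathbb R^n$ shatter no set larger than $\dim V$. Hence
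$$|\{\operatorname{sign}v:v\in V\}|\le2^{\bar h(\dim V/n)n}.\tag{2.3}$$

The next two theorems are due to Pisier and Vershynin, respectively.

**Theorem 2.2** [12, Chapter 7] *If $\dim X=D$, there is an ellipsoid $\mathcal E\subset X$ such that, for $t\ge1$, each of*
$$\mathcal N(B_X,t\mathcal E),\quad\mathcal N(\mathcal E,tB_X),\quad\mathcal N(B_{X^*},t\mathcal E^\circ),\quad\mathcal N(\mathcal E^\circ,tB_{X^*})$$
*is at most $e^{C_0D/t}$, where $C_0$ is absolute.*

**Theorem 2.3** [16, Theorem 4.1] *Let $T\subset\mathbb R^q$ be a symmetric convex body and let $1\le s<q$. There is a set $\sigma$ with $|\sigma|\ge q-s$ and*
$$P_\sigma T\supset c\,\frac sq\left(\frac{|T\cap B_\infty^q|}{|B_\infty^q|}\right)^{1/s}B_\infty^\sigma .$$

We also need restricted invertibility in the form of Spielman and Srivastava [13]. If a matrix $B$ has $M$ columns and $0<\theta<1$, then some $\lfloor\theta^2\|B\|_{HS}^2/\|B\|^2\rfloor$ of its columns satisfy a lower $\ell_2$ estimate with constant $(1-\theta)\|B\|_{HS}/\sqrt M$. It has the following standard consequence.

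**Lemma 2.4** *Let $\dim Y=D$, and give $Y$ the Euclidean structure of the ellipsoid of minimal volume containing $B_Y$. Let $P$ be an orthogonal projection of rank $d$, let $0<\theta<1$, and let $q<\theta^2d$. There are $x_1,\dots,x_q\in B_Y$ such that*
$$\Big|\sum\alpha_jPx_j\Big|\ge\frac{1-\theta}{2}\sqrt{d/D}\,\|\alpha\|_2\qquad(\alpha\in\mathbb R^q).$$

**Proof.** John's theorem gives a finitely supported probability measure on $B_Y$ with second moment matrix $I/D$. Approximate it by the uniform measure on a multiset of $M$ points $x$, and let $B$ have columns $Px$. In the limit, $\|B\|_{HS}^2/M\to d/D$ and $\|B\|^2/M\to1/D$. Apply restricted invertibility. ∎

Taking $P=I$ in an $n$-dimensional subspace recovers a bound of Bourgain and Szarek [3]:
$$\rho_X(tn)\le C(t)\sqrt n\qquad(0<t<1,\ \dim X\ge n).\tag{2.4}$$

For an $N\times n$ matrix $R$, let $\gamma_2(R)$ be the infimum of $\max_i|u_i|\max_j|v_j|$ over the Hilbert space representations $R_{ij}=\langle u_i,v_j\rangle$. This is a norm, whose relation to margin was developed in [8].

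**Lemma 2.5** *For $\lambda,u>0$, the set $\{\gamma_2\le\lambda\}$ can be covered by $\exp(C\lambda^2(N+n)/u^2)$ Hilbert–Schmidt balls of radius $u\sqrt{Nn}$.*

**Proof.** If $G$ is a standard Gaussian matrix, then $\langle G,R\rangle\le\gamma_2(R)\sqrt{Nn}\,\|G\|$ and $\mathbb E\|G\|\le\sqrt N+\sqrt n$. Apply Sudakov's inequality [12]. ∎

The constructions use two further results. The first is obtained from expander graphs.

**Theorem 2.6** [2] *For every $\varepsilon>0$ there is $\eta>0$ such that $B_1^{\lfloor\varepsilon n\rfloor}$ contains $n$ vectors, any $\lfloor\eta n\rfloor$ of which are $1/2$-independent.*

**Theorem 2.7** [14] *Let $\mathcal A$ be an increasing family of subsets of a finite set, invariant under a permutation group whose orbits all have at least $s\ge2$ elements. Let $\mu(p)$ be its probability when elements are selected independently with probability $p$. Then $\mu'\ge c\mu(1-\mu)\log s$.*

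To obtain this formulation, let $\iota$ be the largest influence. Talagrand's inequality gives $\mu'\ge c\mu(1-\mu)\log(1/\iota)$, and Russo's formula gives $\mu'\ge s\iota$. Use the first if $\iota\le s^{-1/2}$ and the second otherwise.

## 3 Embedding a class in $\ell_1^d$

By Lemma 2.1, a class that embeds in a space of dimension $\alpha n$, with $\alpha\ge1/2$, must omit at least $2^{(h(\alpha)-o(1))n}$ points of the cube when $\alpha<1$. We show that this is nearly attained with constant margin.

**Theorem 3.1** *For every $0<\varepsilon<1$ there is $c(\varepsilon)>0$ with the following property. If $1/2\le\alpha\le1$ and $d\ge(\alpha+\varepsilon)n$, there is $Q\subset\{-1,1\}^n$ with*
$$|Q|\ge2^n-2^{h(\alpha)n}\qquad\text{and}\qquad m(Q,\ell_1^d)\ge c(\varepsilon).$$

The first step is a quantitative form of general position. Its proof treats almost sparse vectors and spread vectors separately, as is customary for random matrices [9].

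**Lemma 3.2** *For every $0<\varepsilon<1$ there is $\beta>0$ such that, if $1\le k\le n$ and $d\ge k+\varepsilon n$, then $B_1^d$ contains $n$ vectors, any $k$ of which are $\beta$-independent.*

**Proof.** Apply Theorem 2.6 with $\varepsilon/4$. This gives $\eta>0$ and vectors that we take as the columns of a matrix $A_1$.

Put $q=k+\lceil\varepsilon n/2\rceil\le2n$. Join each of $n$ columns to $\Delta=\lceil24/(\eta\varepsilon)\rceil$ independently chosen rows out of $q$. A given set of at least $\eta n$ columns misses a given set of at least $\varepsilon n/4$ rows with probability at most $e^{-3n}$. There are at most $8^n$ such pairs. We may therefore fix a graph in which every set of at least $\eta n$ columns has at least $q'=\lceil k+\varepsilon n/4\rceil$ neighbours.

Let $A_2$ have independent entries, uniform in $[-1,1]$, on the edges of this graph, and zeros elsewhere. Then $\|A_2\|_{1\to1}\le\Delta$.

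Consider a vector $\alpha$ with $\|\alpha\|_1=n$ and at most $k$ nonzero coordinates. Call it *spread* if at least $\eta n$ coordinates exceed $1/8$ in absolute value. If it is not spread, separating these coordinates from the rest gives
$$\|A_1\alpha\|_1\ge\frac12\cdot\frac{7n}8-\frac n8\ge\frac n4 .$$
If it is spread, then $q'$ of the independent coordinates of $A_2\alpha$ have densities bounded by $4$. Thus, for $0<\xi<1$,
$$\Pr(\|A_2\alpha\|_1\le2\xi n)\le\frac{(16\xi n)^{q'}}{q'!}\le\left(\frac{64e\xi}{\varepsilon}\right)^{q'}.$$

The set of spread vectors contains a $(\xi n/\Delta)$-net in $\ell_1$ of size at most $2^n(3\Delta/\xi)^k$. The union bound over this net is at most $C(\varepsilon)^n\xi^{\varepsilon n/4}$, which is less than $1$ for a small $\xi=\xi(\varepsilon)$. Consequently, some $A_2$ satisfies $\|A_2\alpha\|_1\ge\xi n$ for every spread $\alpha$.

The vectors $(A_1e_j/2,\ A_2e_j/(2\Delta))$ have at most $d$ coordinates and have the required property. ∎

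The second step bounds the sets shattered by the *missing* sign vectors. Without a margin, this idea appears in Lawrence's work on orthants meeting a convex set [7].

**Lemma 3.3** *Let $1\le s\le k\le n$, and suppose that any $k$ of $x_1,\dots,x_n\in B_X$ are $\beta$-independent. Put $\gamma=(\beta/4)^{\lceil n/s\rceil+2}$. Let $Q$ consist of those $f\in\{-1,1\}^n$ for which some $y\in B_{X^*}$ satisfies $f(j)y(x_j)>\gamma$ for all $j$. Then the complement of $Q$ shatters no set of size $n-k+s$.*

**Proof.** Let $|\sigma|=n-k+s$ and let $\omega$ be its complement. Partition $\sigma$ into sets $\tau_1,\dots,\tau_r$ of size at most $s$, with $r\le\lceil n/s\rceil$. Put $\lambda=\beta/4$.

Since $|\omega\cup\tau_i|\le k$, we can successively choose $y_1,\dots,y_r\in B_{X^*}$ such that
$$y_i(x_j)=0\quad(j\in\omega),\qquad y_i(x_j)=\beta g(j)\quad(j\in\tau_i),$$
where $g(j)=\operatorname{sign}\sum_{i'<i}\lambda^{i'}y_{i'}(x_j)$ for $j\in\tau_i$.

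Let $f$ be any extension of $g$ to $\{1,\dots,n\}$. Choose $y_{r+1}\in B_{X^*}$ with $y_{r+1}(x_j)=\beta f(j)$ on $\omega$, and set $y=\sum_{i=1}^{r+1}\lambda^iy_i\in B_{X^*}$. For $j\in\tau_i$,
$$f(j)y(x_j)\ge\lambda^i\beta-2\lambda^{i+1}>\gamma.$$
For $j\in\omega$, we have $f(j)y(x_j)=\lambda^{r+1}\beta>\gamma$. Every extension of $g$ thus belongs to $Q$, so the complement of $Q$ does not shatter $\sigma$. ∎

**Proof (of Theorem 3.1).** If $d\ge n$, take the whole cube. Otherwise, put $k=\lceil(\alpha+\varepsilon/2)n\rceil$ and $s=\lfloor\varepsilon n/2\rfloor$. Apply Lemma 3.2 with $\varepsilon/4$, and then Lemma 3.3. The resulting margin is bounded below in terms of $\varepsilon$. Since $n-k+s\le(1-\alpha)n$, Lemma 2.1 shows that at most $2^{h(\alpha)n}$ sign vectors are omitted. ∎

## 4 Embeddings of random classes

We now state the main results. Throughout this section, $F$ is a random class of $N$ functions on $\{1,\dots,n\}$.

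**Theorem 4.1** *For $K\ge1$ and $0<\varepsilon<1/2$ there are $c,C>0$ such that the following holds. If $n\le\dim X\le Kn$ and $Cn\le N\le2^n$, then with probability at least $1-e^{-cn}$,*
$$\frac{c}{\rho_X((a_N+\varepsilon)n)}\le m(F,X)\le\frac{C}{\rho_X((a_N-\varepsilon)n)}.$$
*The lower bound holds for every normed space and every $N\le2^n$, with constants depending only on $\varepsilon$.*

By (2.4), a random class with $N\le2^{(1-\varepsilon)n}$ therefore has margin at least $c(\varepsilon)/\sqrt n$ in any given $n$-dimensional space. The margin of the cube can be polynomially smaller [15].

For small classes, the upper bound comes from the next theorem.

**Theorem 4.2** *For $K\ge1$ and $\varepsilon>0$ there are $c,C>0$ such that the following holds. Let $n\le\dim X\le Kn$ and $N\ge n/K$. Suppose that $0<a,b<1$ and $1/2<\delta\le1$ satisfy*
$$\kappa:=a+b-ab\le\tfrac12,\qquad h(\kappa)+h(\delta)\le1-\varepsilon .$$
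*Then, with probability at least $1-e^{-cNn}$,*
$$m(F,X,\delta)\le\frac{C}{\min\{\rho_X(an),\rho_{X^*}(bN)\}}.$$

For $\delta=1$, the hypothesis says that $(1-a)(1-b)$ exceeds $1/2$ by a fixed amount. The dual space drops out when $bN>\dim X$. In particular, for every $\delta>1/2$ we obtain $m(F,X,\delta)\le C/\rho_X(cn)$ once $N\ge Cn$, with constants depending on $K$ and $\delta$.

**Corollary 4.3** *For $0<\varepsilon<1$ there are $c,C>0$ such that each of the following holds with probability at least $1-e^{-cn}$.*

1. *If $\dim X=n$ and $N\ge(2+\varepsilon)n$, then $m(F,X)\le C/\rho_X(\varepsilon n/10)$.*
2. *If $N\le(2-\varepsilon)n$, then $m(F,\ell_\infty^n)\ge c$.*

For fixed $0<t\le1$, the value $\rho_{\ell_\infty^n}(tn)$ is of order $\sqrt n$ [10, Section 4.1]. So the margin in $\ell_\infty^n$ falls from order $1$ to order $n^{-1/2}$ as $N/n$ crosses $2$.

Theorem 4.2 rests on a deterministic approximation result.

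**Theorem 4.4** *For $K\ge1$ and $0<\eta<1$ there is $C$ with the following property. Let $n\le\dim X\le Kn$, $N\ge n/K$, $0<a\le1/2$ and $0<b\le1$. Put $\rho=\min\{\rho_X(an),\rho_{X^*}(bN)\}$.*

*There is a family $\mathcal V$ of at most $e^{\eta Nn}$ linear subspaces of $\mathbb R^{N\times n}$, each of dimension at most $(a+b-ab+\eta)Nn$, such that for all $x_j\in B_X$ and $y_i\in B_{X^*}$, some $v\in\bigcup\mathcal V$ satisfies*
$$|y_i(x_j)-v_{ij}|\le C/\rho$$
*for all but $\eta Nn$ pairs $(i,j)$.*

The logarithm in [10] is the price of a fine net in $B_X$. We use only a coarse net, and leave the long axes of the ellipsoids of Theorem 2.2 as free linear parameters. The next lemma counts these axes. A related link between such ellipsoids and coordinate cubes is discussed in [16, Section 3].

**Lemma 4.5** *Let $K\ge1$, $0<\eta<1$ and $\dim Y\le Kn$. Give $Y$ the Euclidean structure of Lemma 2.4, and $Y^*$ the dual one. Let $\mathcal F\subset Y^*$ be an ellipsoid with $\mathcal N(\mathcal F,B_{Y^*})\le e^{C_0Kn}$. For every integer $k\ge1$, fewer than $k+3\eta n$ semiaxes of $\mathcal F$ are longer than $C(K,\eta)\sqrt n/\rho_Y(k)$.*

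**Proof.** Suppose that $d\ge k+3\eta n$ semiaxes have length at least $r>0$, and let $E$ be their span. Identify $Y$ and $Y^*$ using the inner product.

Put $\theta^2=1-\eta/K$ and $q=k+\lceil\eta n\rceil$. Then $\theta^2d\ge d-\eta n>q$. Apply Lemma 2.4 to the projection onto $E$, and define $Uy=(y(x_j))_{j\le q}$. By duality, the image under $U$ of the Euclidean unit ball of $E$ contains $c_1B_2^q$, where $c_1=c_1(K,\eta)$. Hence
$$U\mathcal F\supset\beta B_\infty^q,\qquad\beta=c_1r/\sqrt{Kn}.$$

It follows that $B_\infty^q$ is covered by at most $e^{C_0Kn}$ translates of $T=\beta^{-1}UB_{Y^*}$. By symmetry and the Brunn–Minkowski inequality, no translate of $T$ meets $B_\infty^q$ in larger volume than $T$ does. Therefore $|T\cap B_\infty^q|\ge e^{-C_0Kn}|B_\infty^q|$.

Theorem 2.3, with $s=\lceil\eta n\rceil$, gives a set $\sigma$ of size at least $k$ with $P_\sigma T\supset c_2B_\infty^\sigma$, where $c_2=c_2(K,\eta)$. The vectors $(x_j)_{j\in\sigma}$ are thus $c_2\beta$-independent. So $c_2\beta\le1/\rho_Y(k)$, which is the claimed bound on $r$. ∎

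**Proof (of Theorem 4.4).** It suffices to prove the assertion with $\eta$ replaced in the conclusions by $C(K)\eta$.

Take $\mathcal E$ from Theorem 2.2. For a suitable $t=t(K,\eta)$, there are sets $S\subset B_X$ and $S^*\subset B_{X^*}$, each of size at most $e^{\eta n}$, such that
$$B_X\subset S+t\mathcal E,\qquad B_{X^*}\subset S^*+t\mathcal E^\circ .$$

Apply Lemma 4.5 to $(Y,\mathcal F)=(X,\mathcal E^\circ)$ and to $(X^*,\mathcal E)$. Let $E\subset X^*$ and $E'\subset X$ be the respective spans of the long axes. Then
$$\dim E\le(a+4\eta)n,\qquad\dim E'\le(b+4K\eta)N.$$

Given $x_j$ and $y_i$, choose $\xi_j\in S$ and $\zeta_i\in S^*$ with $x_j-\xi_j\in t\mathcal E$ and $y_i-\zeta_i\in t\mathcal E^\circ$. Decompose along the axes:
$$y_i-\zeta_i=e_i+w_i,\qquad x_j-\xi_j=e_j'+w_j',$$
where $e_i\in E$, $e_j'\in E'$, and $w_i,w_j'$ lie in the spans of the remaining axes. Then
$$y_i(x_j)=\zeta_i(\xi_j)+\big[e_i(\xi_j)+\zeta_i(e_j')\big]+R_{ij},\tag{4.1}$$
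where
$$R_{ij}=w_i(\xi_j)+\zeta_i(w_j')+(y_i-\zeta_i)(x_j-\xi_j).$$

In the Euclidean structure used for $Y=X$, we have $|\xi_j|\le1$ and $|w_i|\le Ct\sqrt n/\rho$. This bounds the $\gamma_2$ norm of the first term of $R$. The structure used for $Y=X^*$ gives the same bound for the second term. The structure defined by $\mathcal E$ bounds that of the third by $t^2$. Since $\rho\le C\sqrt n$ by (2.4),
$$\gamma_2(R)\le\lambda:=C(K,\eta)\sqrt n/\rho .$$

Put $\gamma=\lambda/(\eta\sqrt n)$ and apply Lemma 2.5 with $u=\gamma\sqrt\eta$. We obtain a fixed set of at most $e^{C\eta n(N+n)}$ matrices, one of which, $R^0$, satisfies $|R_{ij}-R^0_{ij}|\le\gamma$ for all but $\eta Nn$ entries.

Now fix $(\xi_j)$, $(\zeta_i)$ and $R^0$. Since $n\le KN$, there are at most $e^{C(K)\eta Nn}$ choices. Define
$$A=\{(e(\xi_j))_j:e\in E\},\qquad B=\{(\zeta_i(e'))_i:e'\in E'\}.$$
The bracket in (4.1) belongs to $\mathbb R^N\otimes A+B\otimes\mathbb R^n$. This space has codimension $(n-\dim A)(N-\dim B)$, and hence dimension at most $(a+b-ab+8K\eta)Nn$. Adjoin to it the single matrix $(\zeta_i(\xi_j))+R^0$. The subspaces obtained in this way form $\mathcal V$. ∎

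**Proof (of Theorem 4.2).** Since $a\le\kappa\le1/2$, Theorem 4.4 applies. If $m(F,X,\delta)>C/\rho$, then the matrix of $F$ differs in at most $(1-\delta+\eta)Nn$ entries from $\operatorname{sign}v$, for some $v\in\bigcup\mathcal V$. By (2.3), this has probability at most
$$e^{\eta Nn}\,2^{(\bar h(\kappa+\eta)+\bar h(1-\delta+\eta)-1)Nn}.$$
The function $\bar h$ is uniformly continuous, so a small $\eta=\eta(\varepsilon)$ makes this at most $2^{-\varepsilon Nn/2}$. ∎

**Proof (of Theorem 4.1).** Write $a=a_N$. The lower bound is immediate from (2.1) if $a+\varepsilon\ge1$. Otherwise, apply Theorem 3.1 with $\alpha=a+\varepsilon/2$ and $d=\lceil(a+\varepsilon)n\rceil$. By (2.2),
$$\Pr(F\not\subset Q)\le N2^{(h(\alpha)-1)n}=2^{-(h(a)-h(\alpha))n}\le e^{-cn}.$$
The lower bound follows from (2.1).

For the upper bound, suppose first that $a\le(1+\varepsilon)/2$. Apply Theorem 4.2 with $\delta=1$ and the pair $((1-\varepsilon)/2,\ \varepsilon/4)$. When $N>4Kn/\varepsilon$ the dual term is infinite, and the claim follows from the monotonicity of $\rho_X$.

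If $a>(1+\varepsilon)/2$, the class is large enough for the net argument of [10]. Put $k=\lceil(a-\varepsilon)n\rceil$ and $\gamma=1/\rho_X(k)\ge1/n$. Fix a $\gamma$-net of $B_X$ of size at most $(3n)^{Kn}$. If $m(F,X)>2\gamma$, then $F$ embeds with margin $\gamma$ using an $n$-tuple from this net.

For a fixed tuple, let $Q$ be the set of all sign vectors realized with margin $\gamma$. It shatters no set of size $k$, since such a set would be $\gamma'$-independent for some $\gamma'>\gamma$. By Lemma 2.1 and (2.2), the complement of $Q$ has size at least
$$\binom{n}{\lceil(a-\varepsilon/2)n\rceil}\ge2^{(h(a)+c)n}=\frac{2^{(1+c)n}}{N}.$$
Thus $\Pr(F\subset Q)\le\exp(-2^{cn})$. A union bound over at most $(3n)^{Kn^2}$ tuples finishes the proof. ∎

**Proof (of Corollary 4.3).** For the first part, use Theorem 4.2 with $a=\varepsilon/10$ and $b=1/(2+\varepsilon/2)$. Then $(1-a)(1-b)\ge1/2+\varepsilon/25$ and $bN>n$.

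For the second, we may assume that $N=\lfloor(2-\varepsilon)n\rfloor$. The transposed class consists of $n$ random functions on $N$ points, and $n\ge(1/2+\varepsilon/4)N$. By Theorem 3.1 with $\alpha=1/2+\varepsilon/8$, it has margin at least $c$ in $\ell_1^n$, except with probability at most $n2^{(h(\alpha)-1)N}$. Interchanging vectors and functionals embeds $F$ in $\ell_\infty^n$. ∎

### 4.1 Sharpness of the condition $(1-a)(1-b)>1/2$

For $\delta=1$, the conclusion of Theorem 4.2 fails at every point on the other side of the curve.

**Theorem 4.6** *Let $K\ge1$ and $0<a,b<1$, with $(1-a)(1-b)<1/2$. There is $c>0$ such that, whenever $n/K\le N\le Kn$, some space $X$ with $n\le\dim X\le(K+2)n$ satisfies*
$$\min\{\rho_X(an),\rho_{X^*}(bN)\}\ge c\sqrt{n/\log n},$$
*while $m(F,X)\ge c$ with probability at least $1-e^{-cn}$.*

The space will be $\ell_1^k\oplus_2\ell_\infty^l\oplus_2\ell_2^n$. To estimate $\rho_X$ we use the type 2 constant $T_2$.

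**Lemma 4.7** *If $X=Z\oplus_2Y$ and $d>\dim Z$, then*
$$\rho_X(d)\ge c\,\frac{d-\dim Z}{T_2(Y)\sqrt d}.$$

**Proof.** Let $(z_j,w_j)_{j\le d}$ be $\beta$-independent. Let $P$ be the orthogonal projection of $\mathbb R^d$ onto $\{\alpha:\sum\alpha_jz_j=0\}$, and let $g$ be a standard Gaussian vector. By Jensen's inequality,
$$\beta\,\mathbb E\|Pg\|_1\le\mathbb E\Big\|\sum(Pg)_jw_j\Big\|\le\mathbb E\Big\|\sum g_jw_j\Big\|\le CT_2(Y)\sqrt d .$$
On the other hand, $\mathbb E\|Pg\|_1\ge c\sum|Pe_j|^2\ge c(d-\dim Z)$. ∎

The subspaces appearing in (4.1) are far from generic, so Cover's theorem does not show that they meet most orthants. We prove this by adapting the argument of Kudekar, Kumar, Mondelli, Pfister, Şaşoğlu and Urbanke [5] that symmetric codes achieve capacity on erasure channels. For its use under weaker symmetry than double transitivity, see [6].

**Lemma 4.8** *Fix $0<a,b<1$ with $(1-a)(1-b)<1/2$. There are subspaces $A,B\subset\mathbb R^s$ of dimensions $\lceil as\rceil$ and $\lceil bs\rceil$ such that*
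$$V=\mathbb R^s\otimes A+B\otimes\mathbb R^s$$
*meets a proportion $1-o(1)$ of the open orthants of $\mathbb R^{s\times s}$, as $s\to\infty$.*

**Proof.** Choose $u_1,\dots,u_s\in\mathbb R^{s-\lceil bs\rceil}$ and $v_1,\dots,v_s\in\mathbb R^{s-\lceil as\rceil}$ whose coordinates are jointly algebraically independent. Define $A$ and $B$ by
$$B^\perp=\{(\langle z,u_i\rangle)_i\},\qquad A^\perp=\{(\langle z,v_j\rangle)_j\}.$$
For an entry $e=(i,j)$, put $w_e=u_i\otimes v_j$. Then
$$W:=V^\perp=B^\perp\otimes A^\perp=\{(\langle T,w_e\rangle)_e\}.$$
By general position, a nonzero matrix in $W$ has more than $bs$ nonzero rows, each with more than $as$ nonzero entries. Its support thus has size at least $abs^2$.

Let $H_p$ contain each entry independently with probability $p$, and set
$$\mu(p)=\Pr\big(w_e\in\operatorname{span}\{w_{e'}:e'\in H_p\setminus\{e\}\}\big).$$
By algebraic independence, the ranks of subfamilies of $(w_e)$ are invariant under row and column permutations. So $\mu$ does not depend on $e$. The stabilizer of $e$ has orbits of size at least $s-1$ on the other entries, and Theorem 2.7 gives $\mu'\ge c\mu(1-\mu)\log s$.

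Insert the vectors $w_e$ at independent uniform times in $[0,1]$, and count those that increase the rank. This gives
$$\int_0^1(1-\mu(p))\,dp=\frac{\dim W}{s^2}\le(1-a)(1-b).$$
Fix $(1-a)(1-b)<p_0<p_1<1/2$. By monotonicity, $\mu(p_0)\ge1-(1-a)(1-b)/p_0>0$. The differential inequality now implies that $\mu(p_1)\to1$.

If a nonzero element of $W$ vanishes on $H_{p_1}$, then no $w_e$ with $e$ in its support is spanned by the vectors indexed by $H_{p_1}$. By Markov's inequality, this has probability at most $(1-\mu(p_1))/(ab)=o(1)$.

Call a set $H$ of entries *deficient* if, for some entry $e$, a nonzero element of $W$ vanishes on $H\setminus\{e\}$. One obtains $H_{p_1}$ by deleting each element of $H_{1/2}$ independently with probability $1-2p_1$. Therefore
$$(1-2p_1)\Pr(H_{1/2}\text{ is deficient})=o(1).$$

Finally, let $\mathcal B$ be the set of sign matrices whose open orthants miss $V$. Suppose that $H$ is not deficient. Then $V$ projects onto $\mathbb R^{H^c\cup\{e\}}$ for every $e$. Hence some $v\in V$ vanishes on $H^c$ and nowhere on $H$. Small perturbations of $v$ in $V$ keep its signs on $H$ and realize all signs on $H^c$. Thus $\mathcal B$ does not shatter $H$. By Lemma 2.1, $|\mathcal B|$ is at most the number of deficient sets, which is $o(2^{s^2})$. ∎

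**Proof (of Theorem 4.6).** Choose $a_0,b_0,\varepsilon>0$ with $a_0+5\varepsilon<a$, $b_0+5\varepsilon<b$ and $(1-a_0)(1-b_0)<1/2$. Apply Lemma 4.8 to $a_0,b_0$, and fix $s\ge1/\varepsilon$ such that at most an $\varepsilon/2$ proportion of the orthants are missed. Call the other sign matrices *good*.

Choose $p_1,\dots,p_s\in B_1^{\dim A}$ and $q_1,\dots,q_s\in B_1^{\dim B}$ such that $A=\{(\langle\alpha,p_j\rangle)_j\}$ and $B=\{(\langle q_i,\beta\rangle)_i\}$. There are finitely many good matrices. So, for some $0<\gamma_0\le1$, every good $f$ admits vectors $\alpha_i\in B_\infty^{\dim A}$ and $\beta_j\in B_\infty^{\dim B}$ with
$$f_{ij}\big(\langle\alpha_i,p_j\rangle+\langle q_i,\beta_j\rangle\big)\ge\gamma_0\qquad(i,j\le s).$$

After adding fewer than $s$ random rows and columns, divide the matrix of $F$ into $s\times s$ blocks, indexed by $(I,J)$. Choose $\alpha_i^{IJ}$ and $\beta_j^{IJ}$ as above for good blocks, and set them to zero for the others.

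To column $j$ of block column $J$, assign a vector of $\ell_1\oplus_2\ell_\infty$. Its $\ell_1$ part is $p_j$, placed in the $J$-th group of coordinates, and its $\ell_\infty$ part is $(\beta_j^{IJ})_I$. To row $i$ of block row $I$, assign the functional whose first part is $(\alpha_i^{IJ})_J$ and whose second part is $q_i$, placed in the $I$-th group. On good blocks the pairing has the correct sign and absolute value at least $\gamma_0$. On the other blocks it is zero.

The blocks are independent. With probability at least $1-e^{-cn}$, every row therefore has at most $\varepsilon n$ entries outside good blocks. Lemma 3.2 gives $z_1,\dots,z_n\in B_1^{\lceil2\varepsilon n\rceil}$, any $\lfloor\varepsilon n\rfloor$ of which are $\beta_0$-independent, where $\beta_0=\beta_0(\varepsilon)$. For each original row $i$, choose $w_i$ with $\|w_i\|_\infty\le1$ and $\langle w_i,z_j\rangle=\beta_0f_i(j)$ at those entries.

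Append $z_j$ to the $\ell_1$ part of the $j$-th vector, and $\gamma_0w_i/2$ to the first part of the $i$-th functional. All pairings now have the correct sign and absolute value at least $\beta_0\gamma_0/2$. All the vectors and functionals have norm at most $3$. Hence $m(F,X)\ge c$ for
$$X=\ell_1^k\oplus_2\ell_\infty^l\oplus_2\ell_2^n,\qquad k\le(a_0+4\varepsilon)n,\quad l\le(b_0+4\varepsilon)N,$$
where $k$ and $l$ do not depend on $F$.

It remains to apply Lemma 4.7 to $X$ with $Z=\ell_1^k$, and to $X^*$ with $Z=\ell_1^l$. In both cases the complementary summand has type 2 constant $O(\sqrt{\log n})$. ∎

### 4.2 Lipschitz functions with few alternations

In a soft embedding with a Lipschitz function $\phi$ [10], the inequality in Definition 1.1 is replaced by $\phi(y_i(x_j))=f_i(j)$. Say that $\phi$ *alternates at most $r$ times* if there are no $r+2$ increasing points at which it takes the values $1$ and $-1$ in turn. The margin corresponds to a function with $r=1$.

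**Corollary 4.9** *For $K,r\ge1$ and $1/2<\delta\le1$ there are $c,C>0$ such that the following holds. If $n\le\dim X\le Kn$ and $N\ge Cn$, then with probability at least $1-e^{-cNn}$, every $\phi$ that alternates at most $r$ times and gives a $\delta$-soft embedding of $F$ in $X$ satisfies $\|\phi\|_{\rm lip}\ge c\rho_X(cn)$.*

**Proof.** Choose $0<\kappa<\delta-1/2$ with
$$r\,h(\kappa/r)+h(\delta-\kappa)+2\kappa<1.$$
Apply Theorem 4.4 with $a=b=\eta=\kappa/4$ and $N>Kn/b$, so that $\rho=\rho_X(an)$.

Suppose that $\|\phi\|_{\rm lip}<\rho/C$. The sets $\{\phi=1\}$ and $\{\phi=-1\}$ are then more than $2C/\rho$ apart. Assigning to each real number the sign of the nearer set gives a step function $\psi$ with at most $r$ jumps, which we take to be left continuous. For some $v\in\bigcup\mathcal V$, the matrix of $F$ agrees with $(\psi(v_{ij}))$ in at least $(\delta-\kappa)Nn$ entries.

Fix $V\in\mathcal V$, and treat the jump locations $t_1,\dots,t_r$ as additional variables. Up to a global sign, $(\psi(v_{ij}))$ is determined by the signs of the $rNn$ linear forms $v_{ij}-t_\nu$. These involve $\dim V+r\le\kappa Nn$ variables. By (2.3), the total probability is at most
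$$2e^{\eta Nn}\,2^{(rh(\kappa/r)+h(\delta-\kappa)-1)Nn}\le e^{-cNn}.\qquad∎$$

## 5 Concluding Remarks

For the margin, the two improvements proposed in [10, Conjecture 5.1] have different outcomes. A linear number of functions is enough, but $\rho_X(n)$ is not the correct parameter. For instance, let $k=\lceil2n/3\rceil$ and $X=\ell_1^k\oplus_2\ell_2^{n-k}$. Lemma 4.7 gives $\rho_X(n)\ge c\sqrt n$, while Theorem 4.1 gives constant margin to a random class of up to $2^{n/100}$ functions.

Three matters are not settled here.

- Theorem 4.6 shows that the curve in Theorem 4.2 is optimal over all spaces. It does not give a matching lower bound in each individual space when $N/n$ is a small constant.
- For $\delta<1$, we do not claim that the entropy condition in Theorem 4.2 is sharp.
- Our use of Theorem 2.2 requires $\dim X=O(n)$. We do not know whether $N\ge C\dim X$ implies the bound $C/\rho_X(cn)$ in spaces of much larger dimension.
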